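\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{On a closed-form penalty for algorithmic regularization with convex losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qian and Qian showed that finitely many iterates of an algorithm minimizing a convex loss lie on the solution path of a convex penalty, provided they satisfy a geometric condition. We prove this by writing down the penalty and the tuning parameters in closed form. The verification consists of one scalar inequality and the definition of a subgradient. It dispenses with one of the three original hypotheses and identifies the whole solution set of each penalized problem. We also settle the cases in which the original statements need correction, and show that the same construction represents smooth paths exactly.
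\end{abstract}

\section{Introduction}

Many statistical estimators are defined through a convex loss $f$. To avoid overfitting, one may stop an iterative minimization of $f$ early, which is a form of \emph{algorithmic regularization}. One may also choose a convex penalty $\psi$ and solve
\begin{equation}\label{eq:pen}
  \argmin_x\ \{f(x)+\lambda\psi(x)\}
\end{equation}
for a range of tuning parameters $\lambda>0$.

The two procedures often trace similar paths. \citet{efron} related forward stagewise regression to the Lasso. \citet{suggala} compared gradient descent with $L_2$ penalization for strongly convex losses, and \citet{ji} compared the limiting directions of the two paths when the infimum is not attained. In these works the penalty is fixed in advance.

\citet{qq} asked when a given path solves \eqref{eq:pen} for \emph{some} convex penalty. Their main result, Theorem~4.1 of that paper, produces such a penalty for a finite path satisfying a half-space condition. The proof builds nested convex bodies and extends a convex function from each body to the next, with the help of five lemmas on cones, frusta and steepness.

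A shorter route is available through the theory of revealed preference, although we have not seen the connection recorded. If subgradients are read as prices, the half-space condition implies the acyclicity hypothesis of \citet{afriat}. A solution of Afriat's linear inequalities then gives a penalty that is a maximum of affine functions. The work lies in solving those inequalities. This has been done by induction or recursion \citep{varian,fst,dlq}, by linear programming duality \citep{fst}, by the minimax theorem \citep{gean}, and by separation and graph potentials \citep{hehu}. The simplest of these arguments known to us is that of \citet[Sections~2.1 and~2.2]{dlq}. It sorts the points and defines levels and multipliers by two coupled recursions. Unique optimizers are obtained from a strict version of the recursions, followed by a small perturbation due to \citet{mr}.

Can the penalty simply be written down? We show that it can. For a differentiable loss, take the maximum of the tangent planes of $e^{-Kf}$ at the given points, with $K$ large. Adding a distance term to each plane removes the unwanted minimizers. The maximum with one piece per point is Afriat's idea, perturbing the pieces is the idea of Matzkin and Richter, and exponentiation is a classical device for creating convexity \citep[see][]{avriel}. Our contribution is the one-parameter formula, which takes the place of the sorting, the recursions and the separate perturbation step. The results are as follows:

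i) solutions of \eqref{eq:pen} always satisfy a sign condition, which we call admissibility;

ii) every finite admissible set consists of solutions of \eqref{eq:pen} for an explicit penalty, which proves the main theorem of Qian and Qian;

iii) an admissible continuous path can be represented to any accuracy, and exactly if the path and the loss are smooth and the loss decreases at a positive rate.

Read literally, the main theorem of Qian and Qian fails for zero subgradients, and its minimizers cannot be unique when distinct points have equal loss. Their approximation theorem also needs a different hypothesis. We justify each of these corrections below. By i) and ii), our proof covers every finite set for which a finite-valued convex penalty exists.

Section~2 fixes the notation. Sections~3, 4 and~5 treat i), ii) and iii) in turn, and Section~6 concludes. Two lemmas are proved in the Appendix. The proof of the main result, Theorem~\ref{thm:main}, uses neither of them and can be read on its own.

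\section{Preliminaries}

We write $\inte A$ and $\conv A$ for the interior and the convex hull of $A\subset\R^n$, and $\dist(x,A)$ for the Euclidean distance from $x$ to $A$. This distance is a convex function of $x$ when $A$ is nonempty and convex.

As in \citet{qq}, the loss $f:\R^n\to\R\cup\{+\infty\}$ is proper and convex, and its effective domain $\dom f$ is open. Hence $f$ is continuous on $\dom f$. We do not need $f$ to attain its infimum. The relation $x^*\in\partial f(x)$ means that
\begin{equation}\label{eq:sub}
  f(y)-\ip{x^*}{y-x}\ \ge\ f(x)\qquad\text{for all }y\in\R^n .
\end{equation}
A \textbf{penalty} is a convex function $\psi:\R^n\to\R$, and a \textbf{searching path} is a continuous map $\rho:[0,1]\to\dom f$. Following Qian and Qian, we put
\[
  H^+(x,x^*)=\{y\mid \ip{x^*}{y-x}\ge0\},
\]
\[
  U_f^+(x)=\bigcup_{x^*\in\partial f(x)}H^+(x,x^*),\qquad
  V_f^+(\rho)=\bigcap_{t\in[0,1]}U_f^+(\rho(t)).
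\]
In particular $H^+(x,0)=\R^n$.

\section{The Necessary Condition for Convex Regularization}

\begin{definition}\label{def:adm}
A set $S\subset\dom f$ is \textbf{admissible} if one can choose $x^*\in\partial f(x)$ for each $x\in S$ so that, for all $x,y\in S$,
\begin{equation}\label{eq:adm}
\begin{aligned}
  \ip{x^*}{y-x}&>0 &&\text{if } f(y)>f(x),\\
  \ip{x^*}{y-x}&\ge0 &&\text{if } f(y)=f(x).
\end{aligned}
\end{equation}
\end{definition}

\begin{lemma}\label{lem:chain}
Let $\psi$ be a penalty, and suppose that each $x\in S$ minimizes $f+\lambda_x\psi$ for some $\lambda_x>0$. Then there are $x^*\in\partial f(x)$ such that, for all $x,y\in S$,
\begin{equation}\label{eq:chain}
  \ip{x^*}{y-x}\ \ge\ \lambda_x\bigl(\psi(x)-\psi(y)\bigr)\ \ge\ \frac{\lambda_x}{\lambda_y}\bigl(f(y)-f(x)\bigr).
\end{equation}
The first inequality holds for every $y\in\R^n$.
\end{lemma}

The next theorem contains Theorem~3.1 of \citet{qq}. The proof of (iii) is a short form of their cone argument that does not require $\psi$ to have a minimizer.

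\begin{theorem}\label{thm:nec}
In the setting of Lemma~\ref{lem:chain}, let $x,y\in S$.

(i) The set $S$ is admissible, and $f(y)>f(x)$ implies $\psi(y)<\psi(x)$.

(ii) If $f(y)=f(x)$, then $\psi(y)=\psi(x)$, $x^*\in\partial f(y)$ and $H^+(y,x^*)=H^+(x,x^*)$.

(iii) If $S$ is the image of a searching path $\rho$, then $\inte V_f^+(\rho)\ne\emptyset$.
\end{theorem}

\begin{proof}
(i) Both claims can be read off from \eqref{eq:chain}.

(ii) Applying \eqref{eq:chain} in both orders gives $\psi(y)=\psi(x)$. By \eqref{eq:sub} and \eqref{eq:chain} we have $\ip{x^*}{y-x}=0$, and the other two claims follow.

(iii) If $f$ is constant on $S$, then $V_f^+(\rho)\supset H^+(x,x^*)$ by (ii). Otherwise let $p$ maximize $f$ on $S$, and use continuity to choose $q,r\in S$ with $f(q)<f(r)<f(p)$. Since $\psi(p)<\psi(r)$, there is $s>0$ with $\psi((1+s)p-sq)<\psi(r)$. Therefore
\[
  W=\{(1+s)p-sz\mid f(z)<f(r)\}\cap\{w\mid\psi(w)<\psi(r)\}
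\]
is open and nonempty. Let $w=(1+s)p-sz\in W$ and $x\in S$. If $f(x)\le f(r)$, then $\psi(x)\ge\psi(r)>\psi(w)$, so $\ip{x^*}{w-x}>0$ by Lemma~\ref{lem:chain}. If $f(x)>f(r)$, then $\ip{x^*}{z-x}<0$ by \eqref{eq:sub} and $\ip{x^*}{p-x}\ge0$ by \eqref{eq:chain}, so again $\ip{x^*}{w-x}>0$. Thus $W\subset V_f^+(\rho)$.
\end{proof}

\section{The Construction of a Convex Penalty}

\begin{theorem}\label{thm:main}
Let $x_0,\dots,x_m\in\dom f$ have subgradients $x_0^*,\dots,x_m^*$ satisfying \eqref{eq:adm}. Put $f_j=f(x_j)$ and $C_j=\conv\{x_i\mid f_i=f_j\}$. For all sufficiently large $K>0$, the penalty
\begin{equation}\label{eq:psi}
  \psi(x)=\max_{0\le j\le m}\ e^{-Kf_j}\Bigl(1+\dist(x,C_j)-K\ip{x_j^*}{x-x_j}\Bigr)
\end{equation}
and the numbers $\lambda_i=e^{Kf_i}/K$ satisfy
\[
  \argmin_x\ \{f(x)+\lambda_i\psi(x)\}=C_i,\qquad i=0,\dots,m .
\]
\end{theorem}

\begin{proof}
As a maximum of finitely many finite convex functions, $\psi$ is finite and convex. For large $K$, every pair $i,j$ satisfies
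\begin{equation}\label{eq:key}
  1+\dist(x_i,C_j)-K\ip{x_j^*}{x_i-x_j}\ \le\ e^{K(f_j-f_i)} .
\end{equation}
Indeed, if $f_i>f_j$, the left side tends to $-\infty$. If $f_i=f_j$, it is at most $1$. If $f_i<f_j$, it is affine in $K$ while the right side grows exponentially.

Inequality \eqref{eq:key} says that $\lambda_i\psi(x_i)\le1/K$. Keeping only the term $j=i$ in \eqref{eq:psi} and then using \eqref{eq:sub}, we obtain for every $x$
\begin{equation}\label{eq:min}
\begin{aligned}
  f(x)+\lambda_i\psi(x)
  &\ge f(x)-\ip{x_i^*}{x-x_i}+\frac{1+\dist(x,C_i)}{K}\\
  &\ge f(x_i)+\lambda_i\psi(x_i)+\frac{\dist(x,C_i)}{K}.
\end{aligned}
\end{equation}
So $x_i$ is a minimizer, and every minimizer lies in $C_i$. Points with equal loss have the same tuning parameter, and the set of minimizers is convex, so this set is all of $C_i$.
\end{proof}

The main theorem of Qian and Qian is a special case.

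\begin{corollary}\label{cor:qq}
Let $x_i\in\dom f$ and $x_i^*\in\partial f(x_i)$ for $i=0,\dots,m$. Suppose that the $x_i^*$ are all nonzero, or that the $f(x_i)$ are all equal, and that

(i) $f(x_i)>f(x_j)$ implies $x_i\in\inte H^+(x_j,x_j^*)$;

(ii) $f(x_i)=f(x_j)$ implies $H^+(x_i,x_i^*)=H^+(x_j,x_j^*)$.

\noindent Then there are a penalty $\psi$ and numbers $\lambda_i>0$ such that each $x_i$ minimizes $f+\lambda_i\psi$. It is the only minimizer unless a different point of the list has the same loss.
\end{corollary}

\begin{proof}
Condition (i) gives the first line of \eqref{eq:adm}. Condition (ii) gives the second, because $x_i\in H^+(x_i,x_i^*)$. Apply Theorem~\ref{thm:main}.
\end{proof}

Qian and Qian also assume that the intersection of the half-spaces has nonempty interior. This is not needed.

The corollary has two qualifications that their statement omits, and both are forced. First, by Theorem~\ref{thm:nec}(ii), solutions with equal loss minimize the same objectives. Hence no penalty representing all the points can give a solution set smaller than $C_i$. Second, their proof uses balls tangent to the boundary of each $H^+(x_i,x_i^*)$, and so presupposes $x_i^*\neq0$. Without this assumption the statement is false.

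\begin{example}
Let $f(x)=x^2$ on $\R$ and $(x_0,x_1,x_2)=(2,1,0)$. The sets $H^+(x_i,x_i^*)$ are $[2,\infty)$, $[1,\infty)$ and $\R$, so all three original hypotheses hold. But $\partial f(0)=\{0\}$, so $\{1,0\}$ is not admissible. By Theorem~\ref{thm:nec}, no penalty represents both $x_1$ and $x_2$.
\end{example}

No true instance is lost. Whenever a finite set is represented by some penalty, it is admissible by Theorem~\ref{thm:nec}, possibly with other subgradients than those first given, and Theorem~\ref{thm:main} applies to it.

\begin{remark}
If the distance terms are deleted, the same proof shows that $x_i$ minimizes $f+\lambda_i\psi$ for a piecewise linear $\psi$. Inequality \eqref{eq:key} then says that $v_j=-e^{-Kf_j}$ and $\mu_j=Ke^{-Kf_j}$ solve Afriat's inequalities $v_i\le v_j+\mu_j\ip{x_j^*}{x_i-x_j}$.
\end{remark}

\section{The Representation of Continuous Paths}

The following result is the sampling argument of Qian and Qian, with admissibility as its hypothesis.

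\begin{theorem}\label{thm:approx}
Let $\rho$ be a searching path whose image has an admissible dense subset $S$. For every $\varepsilon>0$ there are a penalty $\psi$ and a function $\lambda:[0,1]\to(0,\infty)$ such that, for each $t$, some minimizer of $f+\lambda(t)\psi$ is at distance less than $\varepsilon$ from $\rho(t)$.
\end{theorem}

\begin{proof}
By compactness, finitely many open balls of radius $\varepsilon$ with centers $x_i\in S$ cover the image of $\rho$. Apply Theorem~\ref{thm:main} to the centers, and set $\lambda(t)=\lambda_i$ for an index $i$ with $\|\rho(t)-x_i\|<\varepsilon$.
\end{proof}

Theorem~5.1 of \citet{qq} asserts this conclusion under the hypotheses

(a) $f(\rho(t_1))>f(\rho(t_2))$ implies $\rho(t_1)\in\inte U_f^+(\rho(t_2))$;

(b) $\inte V_f^+(\rho)\neq\emptyset$.

\noindent Suppose that $f$ is differentiable and $f\circ\rho$ is strictly decreasing. Then the gradient does not vanish on $\rho([0,1))$, so (a) makes this set admissible and Theorem~\ref{thm:approx} applies. This includes paths that end at a minimizer of $f$.

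If either extra assumption is dropped, (a) and (b) do not suffice. Both examples below use the following consequence of \eqref{eq:sub} and \eqref{eq:adm}: in a finite admissible set, a point of least loss minimizes $f$ over the convex hull of the set.

\begin{example}
Let $f(x)=\|x\|^2$ on $\R^2$, and let $\rho$ trace the quarter of the unit circle from $(1,0)$ to $(0,1)$. Condition (a) is vacuous, and $V_f^+(\rho)\supset[1,\infty)^2$. Two points within $0.1$ of the respective endpoints have norm at least $0.9$, while their midpoint has norm at most $2^{-1/2}+0.1<0.9$. They are not admissible, so by Theorem~\ref{thm:nec} the conclusion fails for $\varepsilon=0.1$.
\end{example}

\begin{example}
Let $f(x)=\|x\|_\infty$ on $\R^3$. Let $\gamma$ be the polygonal path through
\[
  (0,1,1),\quad(1,1,1),\quad(1,0,1),\quad(1,1,1),\quad(1,1,0)
\]
at times $0,\frac14,\frac12,\frac34,1$, and put $\rho(t)=(1-t/10)\gamma(t)$. Then $f(\rho(t))=1-t/10$ is strictly decreasing. Any two points of $\gamma$ have a common coordinate equal to $1$, and the corresponding unit vector is a subgradient at both points of $\rho$. This gives (a), and $V_f^+(\rho)\supset[1,\infty)^3$ gives (b). Three points within $0.1$ of $\rho(0),\rho(\frac12),\rho(1)$ respectively have loss at least $0.8$, while their centroid has loss at most $\frac23+0.1<0.8$. The conclusion again fails for $\varepsilon=0.1$.
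\end{example}

Since \eqref{eq:psi} involves no recursion, the maximum can also be taken over a whole path. For smooth paths this removes the error $\varepsilon$. We only need a uniform version of \eqref{eq:key}.

\begin{lemma}\label{lem:unif}
Suppose that $f$ has a locally Lipschitz gradient on $\dom f$. Let $\rho$ be a $C^1$ searching path with admissible image and $(f\circ\rho)'<0$ on $[0,1]$. Write $x_t=\rho(t)$, $f_t=f(x_t)$ and $x_t^*=\nabla f(x_t)$. For all sufficiently large $K$,
\[
  1+\|x_t-x_s\|^2-K\ip{x_s^*}{x_t-x_s}\ \le\ e^{K(f_s-f_t)}\qquad\text{for all }s,t\in[0,1].
\]
\end{lemma}

\begin{theorem}
In the setting of Lemma~\ref{lem:unif}, let $K$ be large and put
\[
  \psi(x)=\max_{s\in[0,1]}e^{-Kf_s}\Bigl(1+\|x-x_s\|^2-K\ip{x_s^*}{x-x_s}\Bigr),\qquad
  \lambda(t)=\frac{e^{Kf_t}}{K}.
\]
Then $\rho(t)$ is the unique minimizer of $f+\lambda(t)\psi$ for every $t\in[0,1]$.
\end{theorem}

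\begin{proof}
Each piece is convex in $x$ and continuous in $s$, so $\psi$ is a penalty. The lemma gives $\lambda(t)\psi(x_t)\le1/K$. Keeping the term $s=t$, as in \eqref{eq:min}, we get
\[
  f(x)+\lambda(t)\psi(x)\ \ge\ f(x_t)+\lambda(t)\psi(x_t)+\|x-x_t\|^2/K .\qedhere
\]
\end{proof}

\section{Conclusion}

A finite set of iterates lies on the solution path of a convex penalty if and only if it is admissible. The penalty can always be taken to be \eqref{eq:psi}, with a tuning parameter that is an exponential function of the loss. The proof comes down to the fact that an exponential eventually exceeds any affine function.

\begin{thebibliography}{99}

\bibitem[Afriat(1967)]{afriat}
S.~N. Afriat. The construction of utility functions from expenditure data. \emph{International Economic Review}, 8(1):67--77, 1967.

\bibitem[Avriel(1972)]{avriel}
M.~Avriel. $r$-convex functions. \emph{Mathematical Programming}, 2:309--323, 1972.

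\bibitem[Dziewulski et~al.(2024)]{dlq}
P.~Dziewulski, J.~Lanier, and J.~K.-H. Quah. Revealed preference and revealed preference cycles: a survey. arXiv:2405.08459, 2024.

\bibitem[Efron et~al.(2004)]{efron}
B.~Efron, T.~Hastie, I.~Johnstone, and R.~Tibshirani. Least angle regression. \emph{The Annals of Statistics}, 32(2):407--499, 2004.

\bibitem[Fostel et~al.(2004)]{fst}
A.~Fostel, H.~E. Scarf, and M.~J. Todd. Two new proofs of Afriat's theorem. \emph{Economic Theory}, 24:211--219, 2004.

\bibitem[Geanakoplos(2013)]{gean}
J.~Geanakoplos. Afriat from MaxMin. Cowles Foundation Discussion Paper 1904, 2013.

\bibitem[He and Hu(2026)]{hehu}
T.~He and R.~Hu. Revisiting the Houtman--Maks index: combinatorial Afriat inequalities and compact formulations. arXiv:2611.40754, 2026.

\bibitem[Ji et~al.(2020)]{ji}
Z.~Ji, M.~Dud\'ik, R.~E. Schapire, and M.~Telgarsky. Gradient descent follows the regularization path for general losses. arXiv:2006.11226, 2020.

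\bibitem[Matzkin and Richter(1991)]{mr}
R.~L. Matzkin and M.~K. Richter. Testing strictly concave rationality. \emph{Journal of Economic Theory}, 53(2):287--303, 1991.

\bibitem[Qian and Qian(2019)]{qq}
Q.~Qian and X.~Qian. On the connections between algorithmic regularization and penalization for convex losses. arXiv:1909.03371, 2019.

\bibitem[Rockafellar(1970)]{rock}
R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem[Suggala et~al.(2018)]{suggala}
A.~Suggala, A.~Prasad, and P.~K. Ravikumar. Connecting optimization and regularization paths. In \emph{Advances in Neural Information Processing Systems 31}, 2018.

\bibitem[Varian(1982)]{varian}
H.~R. Varian. The nonparametric approach to demand analysis. \emph{Econometrica}, 50(4):945--973, 1982.

\end{thebibliography}

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
The subdifferential of a sum of two proper convex functions is the sum of their subdifferentials when the relative interiors of their domains meet \citep[Theorem~23.8]{rock}. This applies because $\psi$ is finite, so $0\in\partial f(x)+\lambda_x\partial\psi(x)$. Choose $x^*\in\partial f(x)$ with $-x^*/\lambda_x\in\partial\psi(x)$. The first inequality in \eqref{eq:chain} is the subgradient inequality for $\psi$. The second is a rearrangement of $f(y)+\lambda_y\psi(y)\le f(x)+\lambda_y\psi(x)$.
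\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:unif}]
Put $u=f_s-f_t$, $a=\ip{x_s^*}{x_s-x_t}$ and $d=\|x_s-x_t\|$. We must show that $1+d^2+Ka\le e^{Ku}$.

The path $\rho$ is Lipschitz and $(f\circ\rho)'$ is bounded away from zero, so $d$ is at most a constant times $|u|$. The gradient is Lipschitz on the compact set $\conv\rho([0,1])$, so $|a-u|$ is at most a constant times $d^2$. Since $u$ is bounded, there is $M>0$, independent of $s$ and $t$, with
\[
  |a-u|\le Mu^2,\qquad d^2\le Mu^2,\qquad d^2\le M|u| .
\]
Thus $a/u\ge\frac12$ when $0<|u|\le1/(2M)$. On the compact set of pairs $(s,t)$ with $u\le-1/(2M)$, the ratio $a/u$ is continuous, and it is positive by admissibility. Hence there is $\kappa>0$ such that $a\le2\kappa u$ whenever $u<0$.

Let $K$ be so large that $\kappa K\ge M$ and $\frac12e^{-1/\kappa}K^2\ge(K+1)M$. If $Ku\le-1/\kappa$, then
\[
  1+d^2+Ka\ \le\ 1-\kappa Ku+2\kappa Ku\ \le\ 0\ <\ e^{Ku}.
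\]
If $Ku>-1/\kappa$, Taylor's theorem gives
\[
  e^{Ku}\ \ge\ 1+Ku+\tfrac12e^{-1/\kappa}K^2u^2\ \ge\ 1+Ku+(K+1)Mu^2\ \ge\ 1+Ka+d^2 .\qedhere
\]
\end{proof}

\end{document}
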